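\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{defs}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{The Delay-SDE-net error bound: A short proof by exponential weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error bound tells how far a neural model of a time series can move away from the system it imitates. Eggen and Midtfjord gave such a bound for the two-layer Delay-SDE-net, a stochastic delay differential equation (SDDE) with neural network coefficients. This paper derives their bound from one application of It\^o's formula, with an exponential weight that absorbs every term containing the error, delayed or not. We also prove the underlying approximation result in the uniform norm, which removes a circular choice of networks from the original argument and shows how the size of the domain enters. The original constants are recovered, except for one coefficient that has to be corrected when the horizon is long and the Lipschitz constant is small.
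\end{abstract}

\noindent\textbf{Keywords:} Stochastic delay differential equations $\cdot$ Two-layer neural networks $\cdot$ Barron spaces $\cdot$ Error bounds

\section{Introduction}
\label{sect:introduction}

Many time series are both noisy and dependent on their own past, and stochastic delay differential equations (SDDEs) are a natural way to describe them. When the coefficients are unknown, they may be replaced by neural networks. One then needs to know how the error in the coefficients carries over to the solution.

For equations without delay, this question is studied by \citet{yang21}, \citet{cuchiero24} and \citet{kwossek25}, and for fractional noise by \citet{dehshiri26}. For equations with $p$ delays, \citet{eggen23} introduced the Delay-SDE-net. Their main result, Theorem~2 of that paper, compares the solution $X$ of an SDDE on $[0,T]$ with its associated two-layer model $X^{(m)}$ with $m$ neurons. It states that
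\begin{align}
\label{eq:main}
\norm{X^{(m)}(t)-X(t)}_{L_2}^2\le C_m^2\coloneqq
4T\Big(C_{g_e}+c\,C_B\epsilon_F+\frac{3C_\sigma}{m}(2C_g+TC_f)\Big)e^{2pC_L(4+2T)t}
\end{align}
with $c=2$. The other constants are recalled in Sections~\ref{sect:preliminaries} and~\ref{sect:error}.

The original proof first derives an integral inequality from the It\^o isometry and the Cauchy--Schwarz inequality. It then replaces the delayed errors by the current one, and finally applies Gr\"onwall's inequality. The middle step assumes that the error increases with time. This need not hold, as a drift error that changes sign shows, so a running supremum is needed as well.

This work replaces these steps by a single computation. We apply It\^o's formula to the weighted error $e^{-\lambda t}\abs{X^{(m)}(t)-X(t)}^2$. A delay can only decrease an integral with this weight, so for a suitable $\lambda$ the unknown error disappears from the right hand side, and no inequality is left to solve. The weight goes back to \citet{bielecki56}. Its use with It\^o's formula and a time shift is borrowed from the existence theory of anticipated and delayed equations, see \citet{peng09}, \citet{chen10} and \citet{meng20}.

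Two points in the statement require care. First, the printed value $c=2$ is false in general (Section~\ref{subsect:rare}), and the computation in \citet{eggen23} actually ends with $c=2+T$. We obtain $c=2$ unless $2<T<1/(8pC_L)$, and $c=T$ in that range.

Second, \citet{eggen23} do not define which networks are ``associated'' with an SDDE. Their proof uses an $L_2$-estimate for the coefficients under the law of the model's own input. We prove Eq.\,\eqref{eq:main} for all networks satisfying this estimate, for every width and every bounded domain. They take the estimate from \citet[Theorem~4]{li20}, but that result gives a network for a measure fixed in advance on the cube $[-1,1]^n$, whereas the law in question depends on the network and on time. We therefore construct networks that are accurate in the uniform norm, a route also taken by \citet{kwossek25}. On a domain of radius $r$ these networks satisfy Eq.\,\eqref{eq:main} with $r^2C_\sigma$ in place of $C_\sigma$, and they satisfy it unchanged if $r\le1$ or $m$ is large. Read as an existence statement for all domains and widths, Eq.\,\eqref{eq:main} is false (Section~\ref{subsect:domain}).

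Section~\ref{sect:preliminaries} fixes notation and proves the approximation result. The model is recalled in Section~\ref{sect:model}, and the error bound is proved in Section~\ref{sect:error}. Section~\ref{sect:analysis} contains the counterexamples, which are not used in the proofs, and Section~\ref{sect:conclusions} concludes.

\section{Preliminaries}
\label{sect:preliminaries}

This section collects what we need about SDDEs and two-layer neural networks.

\subsection{Notation}

We work on a complete filtered probability space carrying a $d_W$-dimensional Brownian motion $W$. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $\abs{{}\cdot{}}$, and $\norm{{}\cdot{}}_{L_2}=(E\abs{{}\cdot{}}^2)^{1/2}$. Fix a horizon $T>0$ and delays $u_1,\ldots,u_p\in[-\tau,0]$. For a path $X:[-\tau,T]\to\R^d$ and $t\in[0,T]$, put
\begin{align*}
\Pi(X_t)\coloneqq(X(t+u_1),\ldots,X(t+u_p))\in\R^{dp}.
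\end{align*}

\subsection{SDDEs with multiple delays}

Let $\eta$ be a continuous $\mathcal F_0$-measurable initial path, and let $f$ and $g$ be functions on $[0,T]\times\R^{dp}$ with values in $\R^d$ and $\R^{d\times d_W}$. The system to be modelled is the continuous adapted solution of
\begin{align}
\label{eq:sdde}
dX(t)=f(Y(t))\,dt+g(Y(t))\,dW(t),\qquad Y(t)\coloneqq(t,\Pi(X_t)),
\end{align}
with $X=\eta$ on $[-\tau,0]$.

\subsection{Two-layer neural networks and Barron spaces}

Let $\sigma\in C^2(\R)$ be a non-affine activation function. A neuron is a function $y\mapsto a\sigma(w\cdot y+b)$ on $\R^n$, and a two-layer network of width $m$ is a sum of $m$ neurons. Taking $w=0$ shows that every constant is a neuron. For a probability measure $\rho$ on the parameters $(a,w,b)$, put
\begin{align*}
h_\rho(y)\coloneqq E_\rho[a\sigma(w\cdot y+b)],\qquad
B_\rho\coloneqq\big(E_\rho[a^2(\norm{w}_1+\abs{b}+1)^2]\big)^{1/2}.
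\end{align*}
The Barron norm $\norm{h}_\B$ of a function $h$ on a bounded set $D\subset\R^n$ is the infimum of $B_\rho$ over all $\rho$ with $h=h_\rho$ on $D$. We write $h\in\B$ if it is finite. Vector- and matrix-valued functions have one network per entry, and their squared Barron norm is the sum of those of the entries.

\begin{defs}[\citealp{li20}]
\label{def:sigma}
Let $C_\sigma\coloneqq\big(\gamma(\sigma)+\min\{\abs{\sigma'(+\infty)},\abs{\sigma'(-\infty)}\}+\abs{\sigma(0)}\big)^2$, where
\begin{align*}
\gamma(\sigma)\coloneqq\int_\R\abs{\sigma''(z)}(\abs{z}+1)\,dz+\inf_{z\in\R}\big(\abs{\sigma(z)}+(\abs{z}+2)\abs{\sigma'(z)}\big)
\end{align*}
is assumed to be finite.
\end{defs}

The next theorem is of a known type, and we include its proof to obtain a suitable constant. The sampling idea is due to Maurey, see \citet{barron93}. Uniform versions based on random signs appear in \citet{klusowski18} and \citet{e20}, and a dimension-free version for Lipschitz activations is given by \citet[Theorem~6.5]{sonoda26}. Point~2 of the proof is the contraction principle of \citet{ledoux91}, proved as in \citet{meir03}.

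\begin{theorem}
\label{thm:uniform}
Let $D$ lie in a Euclidean ball of radius $r$. For every $h\in\B$ and $m\ge1$, some two-layer network $h_m$ of width $m$ satisfies
\begin{align*}
\sup_D\,\abs{h_m-h}^2\le\frac{5r^2C_\sigma\norm{h}_\B^2}{m}.
\end{align*}
\end{theorem}

\begin{proof}
We may assume that $h$ is scalar and that $\norm{h}_\B>0$, since $\norm{h}_\B=0$ forces $h=0$. As $\sigma''\not\equiv0$,
\begin{align*}
L\coloneqq\sup\abs{\sigma'}\le\min\{\abs{\sigma'(+\infty)},\abs{\sigma'(-\infty)}\}+\int_\R\abs{\sigma''(z)}\,dz<\sqrt{C_\sigma}.
\end{align*}
Hence $h=h_\rho$ on $D$ for some $\rho$ with $LB_\rho\le\sqrt{C_\sigma}\norm{h}_\B$. Let $y_0$ be the centre of the ball. Since $h_\rho$ is $LB_\rho$-Lipschitz, the constant $h_\rho(y_0)$ settles the case $m\le5$.

For $m>5$, draw $k=m-1$ independent neurons $\phi_i(y)=a_i\sigma(w_i\cdot y+b_i)$ from $\rho$, and independent uniform signs $\varepsilon_i$. Put $\delta=\frac1k\sum_i\phi_i-h$ and $\psi_i(y)=La_iw_i\cdot(y-y_0)$. Then
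\begin{align}
\label{eq:chain}
E\sup_D(\pm\delta)\le\frac2k\,E\sup_D\sum_i\varepsilon_i\phi_i
\le\frac2k\,E\sup_D\sum_i\varepsilon_i\psi_i\le\frac{2rLB_\rho}{\sqrt k},
\end{align}
where the three inequalities hold for the following reasons.
\begin{enumerate}
\item Write $h=E\phi_i'$ for independent copies $\phi_i'$ of the $\phi_i$, and use Jensen's inequality. The differences $\phi_i-\phi_i'$ are symmetric, so they may be multiplied by $\varepsilon_i$. Then split the supremum in two.
\item For bounded functions $v$ and $\phi$ on $D$,
\begin{align*}
\sup_D(v+\phi)+\sup_D(v-\phi)=\sup_{y,y'\in D}\big(v(y)+v(y')+\abs{\phi(y)-\phi(y')}\big).
\end{align*}
Since $\abs{\phi_i(y)-\phi_i(y')}\le\abs{\psi_i(y)-\psi_i(y')}$, replacing $\phi_i$ by $\psi_i$ does not decrease the average over $\varepsilon_i$. Do this for each $i$ in turn.
\item The supremum is at most $rL\abs{\sum_i\varepsilon_ia_iw_i}$, and $E\abs{\sum_i\varepsilon_ia_iw_i}^2=kE_\rho\abs{aw}^2\le kB_\rho^2$.
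\end{enumerate}
By Eq.\,\eqref{eq:chain}, some sample has $\sup_D\delta-\inf_D\delta\le4rLB_\rho/\sqrt k$. Use the remaining neuron to subtract the midpoint of this range. The squared error is then at most $4(rLB_\rho)^2/(m-1)\le5(rLB_\rho)^2/m$.
\end{proof}

\section{The Delay-SDE-net}
\label{sect:model}

The model of \citet{eggen23} consists of three two-layer networks: a drift net $f_m$, an aleatoric diffusion net $g_{a,m}$ and an epistemic diffusion net $g_{e,m}$. With $g_m\coloneqq g_{a,m}+g_{e,m}$, the continuous-time Delay-SDE-net is the solution of
\begin{align}
\label{eq:net}
dX^{(m)}(t)=f_m(Y^{(m)}(t))\,dt+g_m(Y^{(m)}(t))\,dW(t),\qquad Y^{(m)}(t)\coloneqq(t,\Pi(X^{(m)}_t)),
\end{align}
with the same initial path and Brownian motion as in Eq.\,\eqref{eq:sdde}. Its residuals are
\begin{align*}
R_h(t)\coloneqq(h_m-h)(Y^{(m)}(t)),\qquad h\in\{f,g\}.
\end{align*}
If $f_m$ and $g_{a,m}$ have different widths or activations, $m$ denotes the smaller width and $C_\sigma$ the larger constant. We use one projection $\Pi$ only to shorten the notation. The proof estimates $f$ and $g$ separately, so each may have its own set of at most $p$ delays, and $g$ may read the initial path instead of the current segment.

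\section{Theoretical error of the two-layer Delay-SDE-net}
\label{sect:error}

In this section we prove Eq.\,\eqref{eq:main}. We begin with the assumptions, which also name the constants.

\begin{assum}
\label{assum:sdde}
The coefficients $f$ and $g$ are bounded and measurable, and
\begin{align*}
\abs{h(t,x)-h(t,x')}^2\le C_L\abs{x-x'}^2,\qquad h\in\{f,g\},
\end{align*}
for some $C_L>0$. On a bounded Borel set $D\subset[0,T]\times\R^{dp}$, they satisfy $\norm{f}_\B^2\le C_f$ and $\norm{g}_\B^2\le C_g$.
\end{assum}

\begin{assum}
\label{assum:net}
There are $C_B,C_{g_e}>0$ and $\epsilon_F\ge0$ such that, for all $t\in[0,T]$,
\begin{align*}
\abs{R_f(t)}^2,\ \abs{R_g(t)}^2\le C_B\ \text{ a.s.},\qquad
\norm{g_{e,m}(Y^{(m)}(t))}_{L_2}^2\le C_{g_e},\qquad
P(Y^{(m)}(t)\notin D)\le\epsilon_F.
\end{align*}
\end{assum}

\begin{defs}
\label{def:associated}
The Delay-SDE-net is associated with the SDDE if, for all $t\in[0,T]$,
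\begin{align}
\label{eq:associated}
\int_D\abs{f_m-f}^2\,d\mu_t\le\frac{5C_\sigma C_f}{m},\qquad
\int_D\abs{g_{a,m}-g}^2\,d\mu_t\le\frac{5C_\sigma C_g}{m},
\end{align}
where $\mu_t$ is the law of $Y^{(m)}(t)$.
\end{defs}

All of these properties are used in the proof of \citet{eggen23}. There, too, $C_L$ enters as the constant of the squared Lipschitz inequality, and Eq.\,\eqref{eq:associated} is used in the stronger form with $3$ in place of $5$. Their regularity conditions on $\eta$ and on the derivatives of the networks are not needed for the following theorem.

\begin{theorem}
\label{thm:main}
Let $c=T$ if $2<T<1/(8pC_L)$, and $c=2$ otherwise. Under Assumptions~\ref{assum:sdde} and~\ref{assum:net}, every associated two-layer Delay-SDE-net satisfies, for all $t\in[0,T]$,
\begin{align*}
\norm{X^{(m)}(t)-X(t)}_{L_2}^2\le
4T\Big(C_{g_e}+c\,C_B\epsilon_F+\frac{3C_\sigma}{m}(2C_g+TC_f)\Big)e^{2pC_L(4+2T)t}.
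\end{align*}
\end{theorem}

\begin{proof}
The error $Z\coloneqq X^{(m)}-X$ vanishes on $[-\tau,0]$ and satisfies $dZ=\Delta_f\,ds+\Delta_g\,dW$, where the processes $\Delta_h\coloneqq h_m(Y^{(m)})-h(Y)$ are bounded. For $\lambda>0$, It\^o's formula therefore gives
\begin{align}
\label{eq:ito}
e^{-\lambda t}E\abs{Z(t)}^2=E\int_0^te^{-\lambda s}\big(2Z\cdot\Delta_f+\abs{\Delta_g}^2-\lambda\abs{Z}^2\big)\,ds.
\end{align}
Let $\theta>0$. We have $2Z\cdot\Delta_f\le\abs{Z}^2/\theta+\theta\abs{\Delta_f}^2$ and $\abs{\Delta_h}\le\abs{R_h}+\sqrt{C_L}\,\abs{\Pi(Z_s)}$. Using $(\alpha+\beta)^2\le\frac{q}{q-1}\alpha^2+q\beta^2$, with $q=4$ for $f$ and $q=8$ for $g$, we get
\begin{align*}
2Z\cdot\Delta_f+\abs{\Delta_g}^2\le\tfrac43\theta\abs{R_f}^2+\tfrac87\abs{R_g}^2+\tfrac1\theta\abs{Z}^2+C_L(8+4\theta)\sum_{i=1}^p\abs{Z(s+u_i)}^2.
\end{align*}
A delay $u\le0$ can only decrease the weighted integral, because
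\begin{align*}
\int_0^te^{-\lambda s}\abs{Z(s+u)}^2ds=e^{\lambda u}\int_u^{t+u}e^{-\lambda s}\abs{Z(s)}^2ds\le\int_0^te^{-\lambda s}\abs{Z(s)}^2ds.
\end{align*}
With $\lambda=\lambda_\theta\coloneqq1/\theta+pC_L(8+4\theta)$, all terms containing $Z$ thus cancel on the right of Eq.\,\eqref{eq:ito}, leaving
\begin{align}
\label{eq:key}
E\abs{Z(t)}^2\le\int_0^te^{\lambda_\theta(t-s)}E\Big[\tfrac43\theta\abs{R_f(s)}^2+\tfrac87\abs{R_g(s)}^2\Big]ds.
\end{align}

It remains to insert the constants. Take $\theta=\min\{c,T\}$. Either $\theta=T$, or $\theta=2$ and $8pC_LT\ge1$. In both cases $\lambda_T-\lambda_\theta=(T-\theta)\big(4pC_L-\frac1{\theta T}\big)\ge0$, so
\begin{align*}
\int_0^te^{\lambda_\theta s}ds\le e^{pC_L(8+4T)t}\int_0^Te^{s/T}ds=(e-1)\,T\,e^{2pC_L(4+2T)t}.
\end{align*}
By Eq.\,\eqref{eq:associated} on $D$, and by the bound $C_B$ outside $D$,
\begin{align*}
E\abs{R_f}^2\le\frac{5C_\sigma C_f}{m}+C_B\epsilon_F,\qquad
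E\abs{R_g}^2\le2C_{g_e}+\frac{10C_\sigma C_g}{m}+C_B\epsilon_F.
\end{align*}
Since $e-1<7/4$, Eq.\,\eqref{eq:key} yields
\begin{align*}
E\abs{Z(t)}^2\le T\Big(4C_{g_e}+\big(2+\tfrac73\theta\big)C_B\epsilon_F+\frac{C_\sigma}{m}\big(20C_g+\tfrac{35}3\theta C_f\big)\Big)e^{2pC_L(4+2T)t}.
\end{align*}
The theorem follows from $2+\frac73\theta\le4c$, $20\le24$ and $\frac{35}3\theta\le12T$.
\end{proof}

A uniform estimate holds under every probability measure, including one that depends on the network. Theorem~\ref{thm:uniform} therefore supplies networks for which Eq.\,\eqref{eq:associated} does not have to be assumed.

\begin{cor}
\label{cor:existence}
Let Assumption~\ref{assum:sdde} hold with $D$ contained in a ball of radius $r$. For every $m\ge1$ there are networks $f_m$ and $g_{a,m}$ of width $m$, not depending on $\eta$ or $g_{e,m}$, such that Eq.\,\eqref{eq:main} holds under Assumption~\ref{assum:net}, with $c$ as in Theorem~\ref{thm:main} and with $r^2C_\sigma$ in place of $C_\sigma$. The factor $r^2$ can be omitted if $r\le1$. For any $r$ and fixed $C_{g_e}$, it can be omitted for all sufficiently large $m$.
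\end{cor}

\begin{proof}
The networks of Theorem~\ref{thm:uniform} satisfy Eq.\,\eqref{eq:associated} with $r^2C_\sigma$ in place of $C_\sigma$, and this is the only way in which $C_\sigma$ enters the proof of Theorem~\ref{thm:main}. That proof also leaves an unused factor $\kappa=4(e-1)/7<1$. The last claim follows because $\kappa\big(C_{g_e}+3r^2C_\sigma(2C_g+TC_f)/m\big)\le C_{g_e}$ for large $m$.
\end{proof}

Note that finite constants as in Assumption~\ref{assum:net} always exist if the activations are bounded. They also exist if $Y^{(m)}$ stays in $D$, and then one can take $\epsilon_F=0$.

\section{Analysis of the constants}
\label{sect:analysis}

This section shows why the coefficient $c$ and the radius $r$ have to appear. In all examples $d=d_W=1$, $g=g_{e,m}=0$, the drift $f$ does not depend on time, and $u_i=-2iT$. Given an $\mathcal F_0$-measurable vector $x\in\R^p$, let $\eta$ be piecewise linear and equal to $x_i$ on $[u_i,u_i+T]$. Then $Y(s)=Y^{(m)}(s)=(s,x)$ on $[0,T]$. Conditioning on $\mathcal F_0$ gives, for any choice of $g_{a,m}$,
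\begin{align}
\label{eq:lower}
\norm{X^{(m)}(T)-X(T)}_{L_2}\ge\norm{F(x)-Tf(x)}_{L_2},\qquad F(x)\coloneqq\int_0^Tf_m(s,x)\,ds.
\end{align}

\subsection{The rare event term}
\label{subsect:rare}

Take $p=m=1$, $f=g_{a,m}=0$, $f_m(s,x)=\tanh x$ and $D=[0,T]\times[-1,1]$. Let $x=M>1$ with probability $\epsilon_F>0$, and $x=0$ otherwise. Both integrals in Eq.\,\eqref{eq:associated} vanish, and $C_B=1$. By Eq.\,\eqref{eq:lower}, the squared error is at least $T^2\epsilon_F\tanh^2M$. The constants $C_L$, $C_f$, $C_g$ and $C_{g_e}$ may be taken arbitrarily small, and $C_m^2$ then tends to $4cT\epsilon_F$. A value of $c$ that is valid for all $C_L$ must thus be at least $T/4$. In particular, $c=2$ fails for $T>8$.

\subsection{The size of the domain}
\label{subsect:domain}

On a large domain there may be no network at all that satisfies Eq.\,\eqref{eq:main}. Take $\sigma(z)=\ln(1+e^z)$, $p=m=T=1$ and $D=[0,1]\times[-M,M]$. Let $f(x)=\sigma(x)+\sigma(-x)$ for $\abs{x}\le M$, continued as a constant, and let $x$ be uniform on $\{-M,0,M\}$. We can take $C_L=1$, $C_f=16$ and $\epsilon_F=0$, so $C_m$ does not depend on $M$. For any single neuron $F$ is monotone, whereas $f(\pm M)-f(0)\ge M-2$. Hence $\abs{F-f}\ge M/2-1$ at one of the three points, and the error exceeds $C_m$ for large $M$.

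If one network is to serve all initial paths, as in Corollary~\ref{cor:existence}, the radius matters even for $\sigma=\tanh$ on the cube. Take $T=1$, $p=2m$, $D=[0,1]\times[-1,1]^p$ and
\begin{align*}
f(x)=\frac1p\sum_{i=1}^p\varphi(x_i),\qquad
\varphi(z)=\tanh(1+z)+\tanh(1-z)=\frac{2\sinh2}{\cosh2+\cosh2z}.
\end{align*}
We can take $pC_L=1$, $C_f=36$ and $\epsilon_F=0$, so $C_m$ is arbitrarily small when $m$ is large and $C_{g_e}$ is small. Given $f_m$, the points of $[-1,1]^p$ orthogonal to its $m$ spatial weight vectors form a polytope. As in the rounding argument of \citet{beck81}, a vertex $x^*$ of this polytope has at least $p-m=p/2$ coordinates equal to $\pm1$. Now $F(x^*)=F(0)$, while $f(0)-f(x^*)\ge(\varphi(0)-\varphi(1))/2>1/4$. The error therefore exceeds $1/8$ for $x=0$ or for $x=x^*$.

\section{Conclusions and further work}
\label{sect:conclusions}

The error bound for the two-layer Delay-SDE-net follows from the weighted identity in Eq.\,\eqref{eq:ito} and the fact that delays decrease the weighted integral. The resulting estimate in Eq.\,\eqref{eq:key} holds for every $\theta>0$, and contains more than Eq.\,\eqref{eq:main}. For example, $\theta=1$ gives the exponential rate $1+12pC_L$, which does not grow with the horizon.

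One question about the choice of networks remains. For bounded activations, or on the cube, we have not decided whether networks adapted to the law of a given initial path can avoid the factor $r^2$ in Corollary~\ref{cor:existence} at every width.

\end{document}
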